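# Oracle-Steered Allocation on Graphs: The Optimal Gap Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graphical balls-into-bins, where each ball must be placed at an endpoint of a uniformly random edge. The objective is the gap between the largest and smallest loads. For $d$-regular, $k$-edge-connected graphs on $n$ vertices, Bansal and Feldheim achieved a gap of $O((d/k)\log^4 n\log\log n)$ and proved a lower bound of $\Omega(d/k+\log n)$. This left the correct power of the logarithm open, even for the cycle. We show that the worst-case power is $3/2$. We treat the allocation rule as a preference oracle in a pointwise uncertainty set, whose extremal effect on any score is exactly a nominal term plus an absolute pairwise penalty. We develop a polynomial-time strategy with gap $O((d/k)\log^{3/2}n\sqrt{\log\log n})$. We also construct graphs on which every strategy has expected gap $\Omega((d/k)\log^{3/2}(n/d))$. In particular, a logarithmic gap is impossible on the cycle.

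## 1 Introduction

In graphical allocation, bins are the vertices of a graph and each arriving ball is offered the two endpoints of a random edge (Kenthapadi and Panigrahy, 2006). On regular expanders, choosing the lighter endpoint keeps the gap at $O(\log n)$ for any number of balls (Peres et al., 2015). On poorly expanding graphs, large regions accumulate imbalance that can leave only through small boundaries.

Bansal and Feldheim (2022) showed that a nonlocal strategy achieves gap $O((d/k)\log^4n\log\log n)$ on every $d$-regular, $k$-edge-connected graph. This is the best general bound known to us. Their lower bound of $\Omega(d/k+\log n)$ leaves open how many logarithms are necessary, and whether all bounded-degree graphs admit the logarithmic gap of an expander.

Our oracle formulation comes from robust alignment of language models. Li, Gaur and Aggarwal (2026) observed that if each pairwise preference probability may move by at most $\rho$, the worst-case objective is the nominal one plus a penalty proportional to $\rho$ times an expected absolute pairwise score. An allocation rule is such a perturbation of a fair coin. Its extremal effect on a vertex score $f$ is therefore
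$$
\bar f\pm\rho R(f),\qquad R(f)=\mathbb E_{\{v,w\}}|f(v)-f(w)|.
$$
For a score that moves in time, this identity limits how much noise any strategy can cancel. In dual form, it describes all drifts a strategy can produce. The remaining difficulty is to correct all spatial scales at once within this budget. We make the load–flow pair created at each scale nearly orthogonal to the one created by coarser scales.

We obtain three results.

- A strategy with gap $O((d/k)\log^{3/2}n\sqrt{\log\log n})$ after any given number of balls, both in expectation and with high probability.
- A lower bound of $\Omega(\log^{3/2}n)$ on cycles, and of $\Omega((d/k)\log^{3/2}(n/d))$ on suitable graphs for every $d\ge2$ and $1\le k\le d$.
- Versions of both bounds, with the same factor $1/\rho$, for rules that may bias a fair coin by only $\rho$.

These determine the worst-case exponent. We do not close the remaining factor $\sqrt{\log\log n}$.

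## 2 Problem Setup

**Assumption 1 (Graph and radius).** The graph $G=(V,E)$ is simple, $d$-regular and $k$-edge-connected, with $n\ge3$ vertices and $m=nd/2$ edges. The radius satisfies $1/n\le\rho\le1/2$. We write $D:=d/(\rho k)$.

An oracle assigns probabilities $P(v\succ w)=1-P(w\succ v)$ to each edge $\{v,w\}$. The pointwise uncertainty set is
$$
U_\rho:=\{P:\ |P(v\succ w)-\tfrac12|\le\rho\text{ for every edge}\}.
$$
At step $t$, a strategy selects $P_t\in U_\rho$ using the history $\mathcal F_{t-1}$. A uniform edge $\{v,w\}$ is drawn, and the ball goes to $v$ with probability $P_t(v\succ w)$. Let $X_t$ be the load vector, with $X_0=0$, and set
$$
\mathrm{Gap}_t:=\max_vX_t(v)-\min_vX_t(v).
$$

**Remark 2.1.** The case $\rho=1/2$ is the unrestricted two-choice problem. Smaller radii give the graphical $(1+\beta)$-choice model with $\beta=2\rho$.

Write $p_P(v)$ for the probability that $v$ receives the ball under $P$. Always $p_P(v)\le d/m=2/n$. The noise
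$$
\xi_t:=X_t-X_{t-1}-p_{P_t}
$$
is a martingale difference with $\sum_v\xi_t(v)=0$. We take $\mathcal F_t$ to be trivial for $t\le0$. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Proposed Approach

We first identify the drifts that an oracle can produce. We then reduce their design to a problem on a circle and construct the strategy there.

### 3.1 Decomposition of the oracle's effect

For $f:V\to\mathbb R$, let $\bar f$ be its mean and let $R(f):=\frac1m\sum_{\{v,w\}\in E}|f(v)-f(w)|$.

**Theorem 3.1 (Decomposition).**

1. The maximum and minimum of $\langle p_P,f\rangle$ over $P\in U_\rho$ are $\bar f\pm\rho R(f)$.
2. A vector $\mu$ equals $p_P-\mathbf 1/n$ for some $P\in U_\rho$ if and only if $\langle\mu,f\rangle\le\rho R(f)$ for all $f$.
3. Realize the decision on $\{v,w\}$ by drawing $\omega$ uniformly from $[0,1]$ and choosing $v$ when $\omega\le P(v\succ w)$. Let $f^-(\omega)$ be the least value of $f$ at the chosen endpoint over all $P\in U_\rho$. Then
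$$
\mathbb E_\omega f^-(\omega)=\tfrac12(f(v)+f(w))-\rho|f(v)-f(w)|.
$$

*Proof sketch.* Part 1 is the endpoint maximization of Li, Gaur and Aggarwal. Part 2 is its convex dual. Part 3 is a pathwise form, which applies even when $f$ depends on future edges. See Appendix B.

### 3.2 Reduction to cyclic orders

Set $J_0:=1/(4nD)$. In a cyclic order of $V$, write $v+1$ for the successor of $v$.

**Lemma 3.2 (Admissible flows).** There are $k$ cyclic orders of $V$, indexed by $o$, with the following property. For any functions $J^o:V\to[-2J_0,2J_0]$, some $P\in U_\rho$ satisfies
$$
p_P(v)=\frac1n+\frac1k\sum_o\bigl(J^o(v)-J^o(v+1)\bigr),
$$
where each successor is taken in the corresponding order.

*Proof sketch.* Tours of $k$ spanning trees have total variation at most $4mR(f)$, so Theorem 3.1(2) applies. See Appendix B.

### 3.3 Algorithm development

Let $L=A'\ln n$, where $A'$ is a sufficiently large constant, and let $C_1$ be a sufficiently large absolute constant. Define
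$$
g=\lceil8\log_2L\rceil,\quad a=(L/g)^{1/4},\quad K=C_1L/a,\quad u=12KD,\quad \delta=\frac1{nu^2},\quad\tau_t=t\delta .
$$
In particular, $1\le a^2\le K\le u$. Fix one cyclic order, and identify vertex $v$ with the interval $[v,v+1)$ in $\mathbb R/n\mathbb Z$.

**Scales.** Let $\ell=\lfloor\log_2(2n)\rfloor$ and $s_i=\frac12(2n)^{i/\ell}$ for $0\le i\le\ell$. Consecutive scales have ratio between $2$ and $4$. Let $\varphi_s(y)=s^{-1}(1-|y/s-1|)_+$. For each *level* $0\le i<\ell$, let $\Psi_i$ be the $n$-periodization of
$$
y\longmapsto\int_{-\infty}^y(\varphi_{s_i}-\varphi_{s_{i+1}}).
$$
It is supported in $[0,8s_i]$ modulo $n$, and $|\Psi_i^{(j)}|\le Cs_i^{-j}$ almost everywhere for $j=0,1,2$. The periodization of $\varphi_n$ is constant, so on the circle
$$
\sum_i\Psi_i'=\varphi_{1/2}-1/n. \tag{1}
$$

**Packets.** Each step $t$, vertex $v$ and level $i$ creates a planar vector field, called a packet. It has a velocity $c\in[-a^2,a^2]$ and a decay parameter $\gamma=(1+c^2)/a^2$. Put $\chi(x)=(1-x)_+^2$. At age $\theta=\tau-\tau_t\ge0$, with $\zeta=y-v-c\theta$, define
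$$
\Phi_{t,v,i}(y,\tau)=\chi\Bigl(\frac{\gamma\theta}{s_i}\Bigr)\Psi_i'(\zeta)\,(1,c)-\frac\gamma{s_i}\chi'\Bigl(\frac{\gamma\theta}{s_i}\Bigr)\Psi_i(\zeta)\,(0,1).
$$
The packet is zero for $\theta<0$. Its first coordinate represents stored load and its second represents flow.

**Velocities.** Group the levels into *bands* $\beta=\lfloor i/g\rfloor$, and set
$$
B_\beta=\frac1u\sum_{t\ge1}\sum_v\sum_{i\in\beta}\xi_t(v)\Phi_{t,v,i},\qquad B=\sum_\beta B_\beta,\qquad Y_\beta=B_{\beta+2}+B_{\beta+4}+\cdots .
$$
The *reference* of packet $(t,v,i)$ in band $\beta$ is the point $r\in\mathbb Z^2$ nearest to $Y_\beta(v,\tau_{t-1})$, with ties broken by a fixed rule. Its velocity is
$$
c=\begin{cases}-r_1/r_2,& r_2\ne0\text{ and }|r_1|\le a^2|r_2|,\\ a^2,&\text{otherwise.}\end{cases} \tag{2}
$$
Thus $\Phi_{t,v,i}$ is $\mathcal F_{t-1}$-measurable, and $(1,c)$ is nearly orthogonal to $r$.

Writing $B=(B^{(1)},B^{(2)})$, define the virtual load and planned flow by
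$$
H_t(v)=u\int_v^{v+1}B^{(1)}(y,\tau_t)\,dy,\qquad J_t(v)=u\int_{\tau_{t-1}}^{\tau_t}B^{(2)}(v,\tau)\,d\tau .
$$
The flow $J_t$, defined for $t\ge1$, is $\mathcal F_{t-1}$-measurable. Any part that cannot be executed is recorded as a debt $Q_t$.

**Algorithm 1 (Orthogonal packet steering).** Start with $Q_0=0$ in each order. At step $t$:

1. In each order, let $\tilde J_t$ be $J_t+Q_{t-1}$ clipped coordinatewise to $[-2J_0,2J_0]$. Set $Q_t=Q_{t-1}+J_t-\tilde J_t$.
2. Place the ball using the oracle that Lemma 3.2 provides for the flows $\tilde J_t^o$.
3. Compute $\xi_t$ and add its packets in every order.

**Lemma 3.3 (Load identity).** Under Algorithm 1,
$$
X_t(v)-\frac tn=\frac1k\sum_o\bigl(H_t^o(v)-Q_t^o(v)+Q_t^o(v+1)\bigr).
$$

*Proof sketch.* Each packet satisfies a conservation law, and (1) identifies the injected load. See Appendix B.

## 4 Analysis

The main estimate bounds load and flow together. Let $W=\lceil4a^2n/\delta\rceil$.

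**Theorem 4.1 (Pointwise field bound).** In each order, for every $t\ge1$ and every fixed $z=(y,\tau)$ with $\tau\in[\tau_{t-1},\tau_t]$,
$$
\Pr\bigl(|B(z)|>2K\mid\mathcal F_{t-W}\bigr)\le(nL)^Ce^{-L}.
$$

*Proof sketch.* Expand the squared norm of the sum over bands of one parity. The diagonal terms total $O(a^2gL)$, and rule (2) limits the cross terms to $O(KL/a)$. Both are small multiples of $K^2$. See Appendix C.

**Main Result.** We now state the two bounds on the gap.

**Theorem 4.2 (Upper bound).** For every $A\ge1$ there are constants $A'$ and $C_A$ such that, under Assumption 1, Algorithm 1 satisfies the following. For each $t$, the bound
$$
\mathrm{Gap}_t\le C_A\,\frac d{\rho k}\,(\ln n)^{3/2}(\ln\ln n)^{1/2}
$$
holds with probability at least $1-n^{-A}$, and it also holds for $\mathbb E\,\mathrm{Gap}_t$. Each step takes $\mathrm{poly}(n)$ arithmetic operations.

**Theorem 4.3 (Lower bound).** There are absolute constants $N_0,c_0>0$ such that the following holds. Suppose a $d$-regular graph has disjoint vertex sets $V_1,\dots,V_{2N}$ of equal size $b$, with $N\ge N_0$. Suppose each spans at least $bd/4$ edges, and at most $\kappa$ edges leave each prefix $V_1\cup\dots\cup V_i$, where $1\le\kappa\le bd$. Then every strategy in $U_\rho$ satisfies
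$$
\limsup_{t\to\infty}\mathbb E\,\mathrm{Gap}_t\ge c_0\,\frac d{\rho\kappa}\,(\ln N)^{3/2}.
$$
This holds even if the strategy knows all future edges.

*Proof sketch.* We move a threshold through the sets so that it collects surplus balls at every scale. By Theorem 3.1, the oracle cancels at most the accumulated penalty. The remaining surplus must appear as load imbalance. See Appendix D.

**Corollary 4.4 (Optimal exponent).** For unrestricted two-choice allocation on the $n$-cycle, the optimal value of $\limsup_t\mathbb E\,\mathrm{Gap}_t$ is $(\log n)^{3/2+o(1)}$. For every $d\ge2$, $1\le k\le d$ and $N\ge N_0$, there is a $d$-regular, $k$-edge-connected graph on $n=2N(d+1)$ vertices on which every strategy in $U_\rho$ has
$$
\limsup_t\mathbb E\,\mathrm{Gap}_t=\Omega\Bigl(\frac d{\rho k}\log^{3/2}\frac nd\Bigr).
$$

## 5 On the role of the velocities

This section explains the parameters and is not used in the proofs. A field bound of order $K$ gives loads of order $uK$ and flows of order $K/(nu)$. The oracle's budget forces $u$ to be of order $KD$, so the gap is of order $DK^2$.

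Stationary packets with $a=1$ give $K=O(L)$, and hence a squared logarithm. Moving packets have size $a$ perpendicular to the coarser field but only $1/a$ along it. Balancing the two terms in $K^2\lesssim a^2gL+KL/a$ gives $K^2\asymp L^{3/2}\sqrt g$. The factor $\sqrt g$ arises because the $g$ levels of a band share one reference.

## 6 Conclusion

The absolute pairwise penalty measures exactly how far a pointwise-bounded oracle can move a score. Used with moving thresholds, it shows that two choices cannot keep the gap logarithmic on a cycle. Flows built from orthogonal packets give a strategy for every regular connected graph with the optimal worst-case exponent $3/2$.

## Appendix A. Related Work

The two-choice model was analyzed by Azar et al. (1999). The closest work to ours is Bansal and Feldheim (2022). Implementing corrections as flows of edge biases, and correcting imbalance scale by scale, are their ideas. They use a Räcke decomposition, where we use tree tours and moving packets. Limited steering has also been studied for random walks (Georgakopoulos et al., 2019; Bukh and Dubroff, 2026).

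Our exponent is twice the exponent $3/4$ in the offline grid matching theorem of Leighton and Shor (1989). The curve in Appendix D adapts the multiscale lower-bound construction of Shor (1986). Their matching upper bound uses the whole point set and does not supply an online allocation rule. Keeping updates orthogonal to an accumulated vector is a familiar device in discrepancy theory (for example, Bansal et al., 2016). Nonlinear multiscale constructions of bounded fields with prescribed divergence appear in Bourgain and Brezis (2003).

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

If $P(v\succ w)=\frac12+\alpha$, the mean score on that edge is
$$
\tfrac12(f(v)+f(w))+\alpha(f(v)-f(w)).
$$
Optimize over $|\alpha|\le\rho$ on each edge separately. By regularity, the first term averages to $\bar f$. This proves part 1.

The set $\{p_P-\mathbf 1/n:P\in U_\rho\}$ is compact and convex. By part 1 its support function is $\rho R$, which gives part 2.

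For part 3, each endpoint is forced with probability $\frac12-\rho$. With the remaining probability $2\rho$, the least attainable score is $\min\{f(v),f(w)\}$. Averaging gives the formula. ∎

### B.2 Proof of Lemma 3.2

Every $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams, 1961; Tutte, 1961). Doubling the edges of $G$ therefore gives $k$ spanning trees, with each edge of $G$ in at most two.

Order each tree by depth-first preorder. The tree paths between cyclically consecutive vertices use each tree edge twice, so
$$
\sum_o\sum_v|f(v)-f(v-1)|\le4mR(f).
$$
The required drift $\mu$ consequently satisfies
$$
\langle\mu,f\rangle=\frac1k\sum_{o,v}J^o(v)\bigl(f(v)-f(v-1)\bigr)\le\frac{8mJ_0}kR(f)=\rho R(f).
$$
Theorem 3.1(2) gives the oracle. Explicitly, route $J^o(v)/k$ from $v-1$ to $v$ along tree $o$, and bias each edge by $m$ times its net flow. ∎

### B.3 Proof of Lemma 3.3

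After its creation, each packet is Lipschitz, and differentiation gives $\partial_\tau\Phi^{(1)}+\partial_y\Phi^{(2)}=0$ almost everywhere. By (1) and $\sum_v\xi_t(v)=0$, the packets created at step $t$ add exactly $\xi_t(v)$ to the virtual load of $v$. Hence
$$
H_t(v)-H_{t-1}(v)=\xi_t(v)+J_t(v)-J_t(v+1).
$$
The increment of $X_t(v)-t/n$ is the average over orders of the same expression with $\tilde J_t$ in place of $J_t$. Since $J_t-\tilde J_t=Q_t-Q_{t-1}$, summation over time proves the identity. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

Constants $C$ in Sections C.1 and C.2 do not depend on $C_1$ or $A'$. We take $A'$ large enough that $\ell,g,C_1\le L$.

### C.1 Auxiliary lemmas

For $z=(y,\tau)$, define the envelope of a packet by
$$
e_{t,v,i}(z)=\frac{\sqrt{1+c^2}}{s_i}\,\mathbf 1\{0\le\theta<s_i/\gamma,\ \ \zeta\in[0,8s_i]\bmod n\}.
$$

**Lemma C.1 (Packet estimates).** A level-$i$ packet with reference $r$ and envelope $e$ has the following properties.

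1. $|\Phi(z)|\le Ce\le Ca^2/s_i$ and $|\langle\Phi(z),r\rangle|\le C|r|e/a^2$.
2. If $e\ne0$, then $\theta<a^2s_i$ and $\mathrm{dist}(y,v)\le9a^2s_i$. On $\theta\ge0$, the packet is $Ca^4/s_i^2$-Lipschitz.
3. The level-$i$ packets having any one given velocity satisfy $\delta\sum e_{t,v,i}(z)^2\le20a^2$.

*Proof.* We have $a^{-2}\le\gamma\le2a^2$ and $\gamma\le\sqrt2\sqrt{1+c^2}$. This gives the bound on $|\Phi|$.

In the first case of (2), $\langle(1,c),r\rangle=0$ and $\gamma|r_2|=|r|\sqrt{1+c^2}/a^2$. In the second case, both $|\langle(1,c),r\rangle|$ and $\gamma|r_2|$ are at most $2|r|$, while $\sqrt{1+c^2}\ge a^2$. This proves part 1.

A packet lives for time $s_i/\gamma\le a^2s_i$ and travels at most $|c|s_i/\gamma\le a^2s_i$. Differentiating its formula multiplies the bound $Ca^2/s_i$ by at most $C(1+|c|+\gamma)/s_i$. This proves part 2.

For part 3, note that $\delta\le1/(4a^2)\le s_i/\gamma$. Thus at most $2s_i/(\gamma\delta)$ steps contribute, each through at most $8s_i+1\le10s_i$ vertices. The sum is at most $20(1+c^2)/\gamma=20a^2$. ∎

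**Lemma C.2 (Concentration).** Let $\phi_j(v)$ be real and $\mathcal F_{j-1}$-measurable, for $j$ in a finite range above $j_0$. Suppose that surely $|\phi_j(v)|\le M$ and $\delta\sum_{j,v}\phi_j(v)^2\le\sigma^2$. Conditionally on $\mathcal F_{j_0}$, with probability at least $1-2e^{-L}$,
$$
\Bigl|\frac1u\sum_{j,v}\xi_j(v)\phi_j(v)\Bigr|\le C(\sigma\sqrt L+ML/u).
$$

*Proof.* Freedman's inequality (1975) states that a martingale started at zero, with increments bounded by $M'$ and total conditional variance at most $S$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2S+2M'x/3))$. Here $M'=2M/u$. Since $p_P(v)\le2/n$, we may take $S=2\sigma^2$. ∎

### C.2 Proof of Theorem 4.1

Fix $z=(y,\tau)$. It suffices to bound the sum over bands of one parity by $K$, so all bands below have that parity. Let $S_\beta\le n/2$ be the largest scale in band $\beta$.

We evaluate fields only at times in $[\tau-a^2n,\tau]$, and packets live for at most $a^2n/2$. All noise terms used thus have index above $t-W$, and every estimate holds conditionally on $\mathcal F_{t-W}$. We apply Lemma C.2 at most $(nL)^C$ times and work on the event that all its conclusions hold.

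**Step 1: Coarser bands vary slowly.** Consider the points $z'=(y',\tau_j)$ with $j\in\mathbb Z$, with $y'$ an integer or equal to $y$, and with
$$
0\le\tau-\tau_j\le2a^2S_\beta,\qquad\mathrm{dist}(y,y')\le9a^2S_\beta.
$$
We claim that for all of them,
$$
|Y_\beta(z')-Y_\beta(z)|\le\tfrac12. \tag{3}
$$

Fix a level contributing to $Y_\beta$, with scale $s\ge2^gS_\beta$. At most $Ca^4s^2/\delta$ of its packets can be nonzero at $z$ or $z'$. Those created by time $\tau_j$ differ between the two points by at most $Ca^6S_\beta/s^2$. At most $Ca^4S_\beta s/\delta$ are created later, and each has size at most $Ca^2/s$. Therefore
$$
\delta\sum|\Phi(z)-\Phi(z')|^2\le Ca^{16}S_\beta^2/s^2+Ca^8S_\beta/s\le Ca^{16}2^{-g}.
$$
Apply Lemma C.2 to each coordinate, with $M=Ca^2/s$. This level contributes at most
$$
C(a^82^{-g/2}\sqrt L+L2^{-g})\le CL^{-3/2},
$$
because $a^8\le L^2$ and $2^g\ge L^8$. Summing over at most $L$ levels proves (3) for large $L$.

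**Step 2: A predictable truncation.** Let $t_\beta$ be the largest integer with $\tau_{t_\beta}\le\tau-a^2S_\beta$, and put $\hat Y_\beta=Y_\beta(y,\tau_{t_\beta})$. Call a packet of band $\beta$ *retained* if it is created after step $t_\beta$ and its reference satisfies $|r-\hat Y_\beta|\le2$. Retention is determined before the packet's noise is drawn.

Let $\tilde B_\beta$ be the contribution of the retained packets to $B_\beta(z)$. By (3) and Lemma C.1(2), every packet contributing at $z$ is retained. On our event, therefore,
$$
\tilde B_\beta=B_\beta(z),\qquad|\hat Y_\beta-Y_\beta(z)|\le\tfrac12. \tag{4}
$$

Let $F_\beta(j,v)$ be the sum of $e_{j,v,i}(z)$ over the retained packets with $i\in\beta$. These packets share a velocity, so their nonzero envelopes decrease geometrically and $F_\beta^2\le4\sum_ie_{j,v,i}^2$. Retained packets in a band have at most $25$ distinct references. Lemma C.1(3) thus gives, surely,
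$$
\delta\sum_{j,v}F_\beta(j,v)^2\le Cga^2.
$$

For fixed $(j,v)$, let $\beta$ be the lowest band with $F_\beta\ne0$, if there is one. Then $F_\beta\ge1/S_\beta$, while all higher bands together contribute at most $3a^22^{-g}/S_\beta\le F_\beta/L$. It follows that for any weights $w_\beta\in[0,1]$, surely,
$$
\delta\sum_{j,v}\Bigl(\sum_\beta w_\beta F_\beta\Bigr)^2\le Cga^2\sum_\beta(w_\beta+1/L)^2\le Cga^2\Bigl(1+\sum_\beta w_\beta^2\Bigr). \tag{5}
$$
Also $\sum_\beta F_\beta\le Ca^2$.

**Step 3: Diagonal terms.** Fix vectors $x_\beta\in\mathbb R^2$ with $\sum|x_\beta|^2=1$. Lemma C.2 and (5), with $w_\beta=|x_\beta|$, give
$$
\Bigl|\sum_\beta\langle x_\beta,\tilde B_\beta\rangle\Bigr|\le C(a\sqrt{gL}+a^2L/u)\le CL/a.
$$
Here we used $a\sqrt{gL}=L/a$ and $a^2L/u\le a^3\le L/a$. Apply this to a $1/2$-net of the unit sphere, of size at most $5^{2\ell}\le(2n)^5$. We obtain
$$
\sum_\beta|\tilde B_\beta|^2\le CL^2/a^2. \tag{6}
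$$

**Step 4: Cross terms.** Put $x_\beta=(a^2/K)\hat Y_\beta\mathbf 1\{|\hat Y_\beta|\le K\}$. This vector is known before any retained packet of band $\beta$ is created. For such a packet, Lemma C.1(1) gives
$$
|\langle x_\beta,\Phi(z)\rangle|\le\frac{a^2}K\Bigl(\frac{C(K+2)}{a^2}+C\Bigr)e\le Ce.
$$
There are at most $2L/g$ bands. Lemma C.2 therefore applies with $\sigma^2=Ca^2L$ by (5), and bounds every tail sum of the terms $\langle x_\beta,\tilde B_\beta\rangle$ by $CaL$. Hence, for every $\beta_0$,
$$
\Bigl|\sum_{\beta\ge\beta_0}\langle\hat Y_\beta,\tilde B_\beta\rangle\mathbf 1\{|\hat Y_\beta|\le K\}\Bigr|\le CKL/a. \tag{7}
$$

**Step 5: Induction over bands.** We show that $|\sum_{\beta\ge\beta_0}B_\beta(z)|\le K-1$, by downward induction on $\beta_0$. The empty sum satisfies the claim.

The inductive hypothesis gives $|Y_\beta(z)|\le K-1$ for all $\beta\ge\beta_0$. By (4), every indicator in (7) then equals one. Expanding the square and using (4), (6) and (7),
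$$
\begin{aligned}
\Bigl|\sum_{\beta\ge\beta_0}B_\beta(z)\Bigr|^2
&=\sum_{\beta\ge\beta_0}\bigl(|\tilde B_\beta|^2+2\langle\tilde B_\beta,Y_\beta(z)\rangle\bigr)\\
&\le CL^2/a^2+CKL/a+\sum_\beta|\tilde B_\beta|\\
&\le C(1+C_1)L^2/a^2.
\end{aligned}
$$
The last line uses $|x|\le1+|x|^2$ and $L\le L^2/a^2$. For large $C_1$, the result is at most $(K-1)^2$. Adding the two parities proves the theorem. ∎

### C.3 Proof of Theorem 4.2

**Step 1: Bad steps are rare.** Call step $t$ *bad* if, in some order and at some vertex,
$$
|H_t(v)|>3uK\qquad\text{or}\qquad|J_t(v)|>3u\delta K=J_0.
$$
Either inequality forces the average of $(|B|-2K)_+$ over the corresponding segment to exceed $K$. Packets from at most $W$ steps are alive at any time, so $|B|\le(nL)^C$ surely.

Theorem 4.1, Fubini's theorem and Markov's inequality now give an integer $\Pi\le(nL)^C$ such that
$$
W,\ |H_t(v)|,\ |J_t(v)|/J_0\le\Pi,\qquad\Pr(t\text{ is bad}\mid\mathcal F_{t-W})\le\eta:=\Pi e^{-L}.
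$$

**Step 2: Debt does not accumulate.** Coordinatewise,
$$
|Q_t|\le(|Q_{t-1}|+|J_t|-2J_0)_+.
$$
Let $N_w$ count the bad steps among the last $w$. Unrolling the recursion and using $J_0\le1$ gives
$$
\max_{o,v}|Q_t^o(v)|\le\sum_{w=1}^t(\Pi N_w-w)_+.
$$
If the $w$th term is positive, some residue class modulo $W$ contains at least $j=\lfloor w/\Pi^2\rfloor+1$ of these bad steps. Any $j$ specified steps in one class are all bad with probability at most $\eta^j$. The term is therefore positive with probability at most
$$
\Pi\binom wj\eta^j\le\Pi(e\Pi^2\eta)^j.
$$
Its size is at most $j\Pi^3$, and each $j$ corresponds to at most $\Pi^2$ values of $w$. For large $A'$,
$$
\mathbb E\max_{o,v}|Q_t^o(v)|\le\Pi^6\sum_{j\ge1}j(e\Pi^2\eta)^j\le C\Pi^9e^{-L}.
$$

**Step 3: The gap.** Lemma 3.3 gives $\mathrm{Gap}_t\le2\max|H_t|+4\max|Q_t|$. Take $A'$ large in terms of $A$. Then $\mathrm{Gap}_t\le6uK+4$ with probability at least $1-n^{-A}$, and $\mathbb E\,\mathrm{Gap}_t\le6uK+1$. Finally,
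$$
uK=12C_1^2DL^{3/2}\sqrt g,
$$
which is the claimed order.

At most $kWn\ell$ packets are alive at once, and each is piecewise polynomial with boundedly many pieces of bounded degree. This gives the operation count. ∎

## Appendix D. Proofs of Theorem 4.3 and Corollary 4.4

### D.1 Proof of Theorem 4.3

Place the steps at the arrival times of an independent rate-$m$ Poisson clock, so that each edge receives balls at rate one. Consider any window of length $T$, where $T$ is chosen below, and shift it to $[0,T]$. Let $\Gamma$ be the supremum of the expected gap in this window. A lower bound on $\Gamma$ for every window implies the theorem, because each continuous-time expectation is a Poisson average of discrete-time expectations.

**Step 1: Threshold scores.** For $y\in[0,N]$ and $1\le i\le N$, let $f_y$ equal $\min\{1,(y-i+1)_+\}$ on $V_i$ and its negative on $V_{N+i}$. Set $f_y=0$ elsewhere. Then $\bar f_y=0$.

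If $I_y$ denotes the linearly interpolated indicator of the first $y$ sets, then $f_y=I_y-I_{N+y}+I_N$. Since $R$ is a seminorm,
$$
mR(f_y)\le3\kappa. \tag{8}
$$

**Step 2: A random threshold curve.** Put $w_j=T4^{-j}$ and $h_j=(N/2)4^{-j}$. Use the levels $j=0,\dots,q-1$ for which $h_j\ge8$, so that $q=\Theta(\log N)$. Let $\sigma=3N/(4T)$, and start with $y_0\equiv N/2$.

At level $j$, divide $[0,T]$ into intervals of length $w_j$. The curve $y_j$ is affine on each. On one such interval, let $\Lambda$ be the symmetric tent of height $3h_j/4$, whose slopes are $\pm\sigma$.

If $|y_j'|\ge2\sigma\sqrt q$, leave the curve unchanged on this interval. Otherwise, *inspect* the set of pairs $(\tau,i)$ for which $\tau$ lies in the interval and
$$
[i-1,i]\subset\{x:\ |x-y_j(\tau)|<\Lambda(\tau)-h_j/4\}.
$$
Let $Z$ count the arrivals at times $\tau$ on edges inside $V_i$, over these pairs. Set $\varepsilon=1$ if $Z$ exceeds its median and $\varepsilon=-1$ if it is smaller. Randomize ties so that $\varepsilon$ is fair. Put $y_{j+1}=y_j+\varepsilon\Lambda$ on the interval.

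Since $\sum_{l>j}3h_l/4\le h_j/4$, all later curves and inspected regions stay within $h_j/4$ of $y_{j+1}$. This has two consequences.

- Inspected regions are disjoint. Given the earlier inspections, each $Z$ is Poisson, and arrivals outside the inspected regions remain Poisson.
- For the final curve $y=y_q$, the score $f_{y(\tau)}$ equals $\mathbf 1\{\varepsilon=1\}$ throughout an inspected region.

The final curve stays in $[0,N]$ and satisfies $|y'|\le3\sigma\sqrt q$. At a fixed time other than a breakpoint, the successive slopes form a stopped fair walk with steps $\pm\sigma$. By Chebyshev's inequality, each interval is inspected with probability at least $3/4$.

**Step 3: The nominal surplus.** On the middle third of an inspected interval, $\Lambda\ge h_j/2$. At each such time, at least $h_j/2-2\ge h_j/4$ sets are inspected. Thus $Z$ has conditional mean
$$
\mu\ge w_jh_jbd/48.
$$
Our choice of $T$ will ensure $\mu\ge1$. Such a Poisson variable has mean absolute deviation about its median at least a constant times $\sqrt\mu$. Since $\varepsilon$ is fair, conditionally on the earlier inspections,
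$$
\mathbb E[\mathbf 1\{\varepsilon=1\}(Z-\mu)]=\tfrac12\mathbb E|Z-\operatorname{med}Z|=\Omega(\sqrt\mu).
$$

Sum $\frac12(f_{y(\tau)}(v)+f_{y(\tau)}(w))$ over all arrivals $(\tau,\{v,w\})$. Because $\bar f_y=0$, subtracting the Poisson intensity leaves this sum unchanged. After that subtraction, the uninspected arrivals contribute conditional mean zero. Each level has $4^j$ intervals, so the expected sum is at least
$$
c_1q\sqrt{TNbd} \tag{9}
$$
for an absolute constant $c_1>0$.

**Step 4: The oracle penalty.** Let $S$ be the sum of $f_{y(\tau)}$ at the endpoints actually chosen. The curve is independent of the decision variables $\omega$. By Theorem 3.1(3), $\mathbb ES$ is at least (9) minus $\rho$ times the expected sum of $|f_{y(\tau)}(v)-f_{y(\tau)}(w)|$ over arrivals.

Edges inside a set $V_i$ contribute nothing to this penalty. Arrivals on all other edges are independent of the curve. By (8),
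$$
\mathbb ES\ge c_1q\sqrt{TNbd}-3\rho\kappa T. \tag{10}
$$

**Step 5: Surplus forces imbalance.** Pathwise integration by parts gives
$$
S=\langle f_{y(T)},X(T)\rangle-\langle f_{y(0)},X(0)\rangle-\int_0^T\langle\partial_\tau f_{y(\tau)},X(\tau)\rangle\,d\tau.
$$
Pair the vertices of $V_i$ with those of $V_{N+i}$. Each boundary term is then at most $Nb$ times the current gap in absolute value. The integrand is at most $b|y'|$ times the current gap in absolute value. Hence
$$
\mathbb ES\le(2Nb+3b\sigma\sqrt q\,T)\Gamma\le5Nb\sqrt q\,\Gamma. \tag{11}
$$

Choose $T=c_1^2q^2Nbd/(36\rho^2\kappa^2)$. Since $\kappa\le bd$ and $h_j\ge8$, we have $w_jh_jbd=(2T/N)h_j^2bd\ge48$ once $N_0$ is large, as Step 3 required. Combining (10) and (11) gives
$$
\Gamma\ge\frac{c_1^2}{60}\,\frac d{\rho\kappa}\,q^{3/2}.
$$
The oracle entered only through the pathwise bound of Theorem 3.1(3), so it may depend on future edges. ∎

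### D.2 Proof of Corollary 4.4

On the cycle, take the sets $V_i$ to be consecutive pairs, with $N=\lfloor n/4\rfloor$ and $b=d=\kappa=2$. Theorems 4.2 and 4.3 give the first claim.

For general $d$ and $k$, arrange $2N$ copies of $K_{d+1}$ in a ring. Remove from each a matching $\{v_lw_l\}$ of size $\lceil k/2\rceil$, and join each $v_l$ to the vertex $w_l$ of the next copy. The graph is simple and $d$-regular. Each copy retains at least $(d+1)d/4$ edges, and at most $2k$ edges leave any prefix.

It remains to check edge connectivity. A cut that splits no copy has at least $2\lceil k/2\rceil\ge k$ edges. A split copy whose smaller side has $s$ vertices contributes at least $s(d-s)\ge d-1$ edges, so two split copies contribute at least $d$.

Suppose exactly one copy is split. If the other copies are not all on one side, they contribute at least one further edge. Otherwise, one side of the cut has $1\le s\le d$ vertices, and so has at least $s(d-s+1)\ge d$ outgoing edges.

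The graph is thus $k$-edge-connected, and Theorem 4.3 applies with $b=d+1$ and $\kappa=2k$. ∎

## Appendix E. Limitations and future work

Our bounds on the cycle differ by $\sqrt{\log\log n}$. Removing this factor with our approach would require velocities that adapt within a band. The exponent $3/2$ is a worst-case statement, and graphs such as expanders admit smaller gaps. Algorithm 1 also stores a polynomial-length history and takes polynomial time per ball, whereas the strategy of Bansal and Feldheim takes logarithmic time per ball. Our upper bound says nothing about the greedy rule.
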